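# SHORT PROOFS OF THE HARDNESS OF BILEVEL LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We give a short proof of the knapsack penalty theorem by which Ben-Ayed and Blair showed that Bilevel Linear Programming (BLP) is NP-hard. For integer data with largest weight $m$, the proof weakens their condition $M>m^2$ on the penalty to $M>m(m-1)$, which is best possible for every $m\ge2$. We also prove strong NP-hardness directly, with no penalty and no device for making variables integer.

---

In a Bilevel Linear Program, an upper decision maker announces a vector $x$, and a lower decision maker answers with an optimal solution $y$ of a linear program that depends on $x$. With rational data, the problem is:

$$
\begin{aligned}
&\max_x\ c_1\cdot x+d_1\cdot y\\
&\text{where } y \text{ solves:}\\
&\quad \max\ d_2\cdot y\\
&\quad \text{such that:}\\
&\quad Ax+By\le b\\
&\quad x,\ y\ge0.
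\end{aligned}
\tag{1}
$$

A choice of $x$ is *feasible* if the lower problem has an optimal solution. In all our instances that solution is unique, so no rule for breaking ties is needed.

Jeroslow [1985] proved that BLP is NP-hard. Ben-Ayed and Blair [1990] found a simpler reduction, based on a penalty theorem for the Knapsack problem, and their strategy is still followed in the notes of Salas [2025]. Strong NP-hardness is known even when the two objectives are opposite, by reductions from KERNEL [Hansen-Jaumard-Savard 1992] and from 3-SAT [Marcotte and Savard 2005]. Henke et al. [2024] summarize these results.

Section 1 proves the theorem of Ben-Ayed and Blair in full and deduces NP-hardness. Section 2, which can be read on its own, is for the reader who wants only the hardness of BLP. The only results we assume are the NP-hardness of Knapsack Optimization and of Independent Set, as stated in those sections.

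## 1. The Knapsack Penalty is Exact

Let $a_1,\dots,a_n$ be positive integers, let $\beta$ be a nonnegative integer, and write

$$m=\max_i a_i,\qquad f(x)=\sum_i a_ix_i,\qquad g(x)=\sum_i\min\{x_i,1-x_i\}.$$

The Knapsack Optimization problem is:

$$\max\{f(x):\ f(x)\le\beta,\ x\in\{0,1\}^n\}.\tag{2}$$

With data in binary it is NP-hard, because deciding whether its value equals $\beta$ is the Subset Sum problem [Garey and Johnson 1979]. Ben-Ayed and Blair associate with it the BLP:

$$
\begin{aligned}
&\max_x\ f(x)-M\sum_i y_i\\
&\text{where } y \text{ solves:}\\
&\quad \max\ \sum_i y_i\\
&\quad \text{such that:}\\
&\quad f(x)\le\beta\\
&\quad y_i\le x_i,\quad y_i\le 1-x_i,\quad x_i\le1\qquad(i=1,\dots,n)\\
&\quad x,\ y\ge0.
\end{aligned}
\tag{3}
$$

Here $x$ is feasible exactly when $x\in[0,1]^n$ and $f(x)\le\beta$. The lower solution is $y_i=\min\{x_i,1-x_i\}$, so the upper objective equals $f(x)-Mg(x)$.

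Their theorem says that, when $m\ge2$ and $M>m^2$, each feasible non-integer $x$ is strictly worse than some feasible integer $z$. They build $z$ from $x$ by repeating three kinds of moves, and must check improvement, termination and feasibility. All of this can be avoided by taking $z$ to be optimal from the start.

**Theorem 1**

*Let $M>m(m-1)$, and let $z$ be any optimal solution of (2). Then every feasible $x$ with a non-integer component satisfies:*

$$f(x)-Mg(x)<f(z)-Mg(z).\tag{4}$$

**Proof**

Put $\delta=f(x)-f(z)$. Since $g(z)=0$, we must show that $\delta<Mg(x)$. Since $Mg(x)>0$, we may assume $\delta>0$.

Then $z$ omits some item, and by optimality that item does not fit. The data are integer, so $f(z)+m\ge\beta+1\ge f(x)+1$. Thus $0<\delta\le m-1$, and in particular $m\ge2$.

Round $x$ to a nearest 0-1 vector $r$, so that $\sum_i|x_i-r_i|=g(x)$. If $r$ is feasible, then $f(r)\le f(z)=f(x)-\delta$. If it is not, then $f(r)\ge\beta+1\ge f(x)+1$. Hence

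$$\frac{\delta}{m-1}\ \le\ \min\{\delta,1\}\ \le\ |f(x)-f(r)|\ \le\ m\,g(x),$$

and so $\delta\le m(m-1)g(x)<Mg(x)$. Q.E.D.

At integer points the objectives of (2) and (3) agree. By Theorem 1, the two problems therefore have the same optimal value and the same optimal vectors $x$. With $M=m^2+1$, problem (3) can be written down in polynomial time, so BLP is NP-hard.

The bound on $M$ cannot be lowered for any $m\ge2$. Take one item of weight $m$, and let $\beta=m-1$. The only feasible integer point is $z=0$, with objective value $0$. The feasible point $x=1-1/m$ has objective value $m-1-M/m$, so (4) fails whenever $M\le m(m-1)$.

## 2. The BLP Problem is Strongly NP-Hard

Let $G$ be a simple graph on the vertices $1,\dots,n$, and write $j\sim i$ when $j$ and $i$ are adjacent. A set of vertices is *independent* if no two of its members are adjacent. Let $\alpha(G)$ be the largest size of such a set. The Independent Set problem, which asks whether $\alpha(G)\ge k$ for given $G$ and $k$, is NP-complete [Garey and Johnson 1979]. Consider the BLP:

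$$
\begin{aligned}
&\max_x\ \sum_i y_i\\
&\text{where } y \text{ solves:}\\
&\quad \max\ -\sum_i y_i\\
&\quad \text{such that:}\\
&\quad y_i\ge x_i-\sum_{j\sim i}x_j,\quad x_i\le1\qquad(i=1,\dots,n)\\
&\quad x,\ y\ge0.
\end{aligned}
\tag{5}
$$

**Theorem 2**

*The optimal value of (5) is $\alpha(G)$.*

**Proof**

For $x\in[0,1]^n$, the lower solution is $y_i=\max\{0,\ x_i-\sum_{j\sim i}x_j\}\le1$. If $y_i>0$, then $x_i>x_j$ for every $j\sim i$. Two adjacent vertices cannot both have this property. So $\{i:y_i>0\}$ is independent, and $\sum_i y_i\le\alpha(G)$. If $x$ is the 0-1 vector of a largest independent set, then $y=x$ and equality holds. Q.E.D.

Thus BLP is NP-hard even when all its data are $0$, $1$ or $-1$ and the two objectives are opposite. In particular, it is strongly NP-hard.

The shortest earlier route to hardness that we know uses the embedding of 0-1 programs in BLP [Audet et al. 1997]. One writes a problem such as Subset Sum or 3-SAT as linear constraints on $x$, adds the constraints $y_i\le x_i$ and $y_i\le1-x_i$ of (3) to measure non-integrality, and asks whether $g(x)=0$ is attainable. That argument is also brief, although it does not give Theorem 1. The saving in (5) is that its second ingredient disappears. Apart from bounds there is just one constraint per vertex, and every feasible $x$, integer or not, already displays an independent set.

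**Acknowledgement:** Formulation (3) and inequality (4) are due to Ben-Ayed and Blair. Concave penalties for 0-1 programs go back to Raghavachari [1969], and bounds on the penalty parameter were studied by Kalantari and Rosen [1982]. The proof of Theorem 1 combines two standard ideas: comparison with a nearest point, as in the theory of exact penalties, and the fact that an optimal packing leaves no room for an omitted item.

Theorem 2 is a piecewise linear relative of the polynomial formulas for $\alpha(G)$ on the unit cube [Abello et al. 2001]. The closest construction we know is the reduction of Jordan and Dimakis [2020] from Independent Set to computing Lipschitz constants of neural networks. As we recall it, that reduction also compares each vertex with a sum over its neighbors. We know of no earlier appearance of the proof of Theorem 1 or of formulation (5), but the hardness conclusions themselves are not new.
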